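# Trading Monotonicity for Speed in Proximal Bundle Methods With a Fixed Proximal Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal bundle method of Astorino, Frangioni, Fuduli and Gorgone decreases a merit function at every iteration, and may move its center by any fraction of the step. We ask what the first feature costs and what the second is worth. We consider $L$-Lipschitz convex functions in unrestricted dimension, a minimizer within distance $D$, a fixed proximal parameter $t$, and models that retain the aggregate cut and the newest cut. For small $\varepsilon$, a method that always reaches accuracy $\varepsilon$ in $N$ iterations must, on some instance, let the merit function rise by a total amount $V$ with $N(V+\varepsilon)=\Omega(L^2D^4/(t\varepsilon^2))$. This holds for every step rule and bundle size, even with an exact upper model, and it is tight when $t=O(D/L)$. If the rise is limited to $\eta$ per iteration, the best complexity for fixed $L,D,t$ has order $\varepsilon^{-2}+\varepsilon^{-1}/(\varepsilon^2+\eta)$ with null and serious steps, and order $\varepsilon^{-2}+\varepsilon^{-1}/(\varepsilon^2+\sqrt\eta)$ with fractional steps. Thus fractional steps do not improve the order under exact monotonicity, but for $\eta=\varepsilon^2$ they improve it from $\varepsilon^{-3}$ to the optimal $\varepsilon^{-2}$.

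**Keywords**: *Nonsmooth optimization, bundle methods, merit function, lower complexity bounds*

## 1 Introduction

Our subject is the problem

$$f^*=\min\{\,f(x):x\in\mathbb R^n\,\},\tag{1}$$

where $f$ is convex and $L$-Lipschitz, and has a minimizer $x^*$ within distance $D$ of the starting point. An oracle returns the value and one subgradient at a given point, that is, a *cut*. A proximal bundle method keeps a *center* $x$ and a polyhedral model $\hat f\le f$, and calls the oracle at the solution $y$ of the *master problem*

$$\phi=\min_u\ \{\,\hat f(u)+\tfrac1{2t}\|u-x\|^2\,\}.\tag{2}$$

Traditionally the center then either stays where it is (a *null step*, NS) or moves to $y$ (a *serious step*, SS). Astorino, Frangioni, Fuduli and Gorgone [1] changed this scheme in two ways.

- They measure progress by the *merit function* $\zeta=2\bar f-\phi$, where $\bar f$ is an upper estimate of $f(x)$, and they never let it increase.
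- They allow the center to move to $x+\lambda(y-x)$ for any $\lambda\in[0,1]$.

They also found that, if $\bar f$ comes from linear interpolation, $\zeta$ is always minimized at $\lambda=0$ or $\lambda=1$, and they suggested that better upper models might lead to better decisions. Two questions therefore suggest themselves. How fast can a method be if $\zeta$ is monotone, or nearly so? And can a continuous step decision achieve something that no NS/SS rule can?

The known estimates concern individual rules. With fixed $t$, the classical descent test needs $O(L^2D^4/(t\varepsilon^3))$ iterations, where $D$ bounds the distance of the centers from the solutions. This is due to Kiwiel [5] and was refined in [3, 9]; the estimate in [1] is also cubic. The optimal order $L^2D^2/\varepsilon^2$ of [11] can be reached by tuning or adapting $t$ [3]. Recent adaptive schemes are given in [6, 10], and the one in [6] even has a decreasing energy of the same kind as $\zeta$. For fixed $t$, the optimal order is attained by Liang and Monteiro [8] and by Liao and Zheng [9], whose SS tests accept an absolute error of order $\varepsilon$. We know of no result showing that such a concession is necessary, or comparing all continuous rules with all NS/SS rules.

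We prove that, for small $\varepsilon$ and in unrestricted dimension, the number $N$ of iterations and the total rise $V$ of the merit function obey, in the worst case,

$$N\,(V+\varepsilon)\ \ge\ \kappa\,\frac{L^2D^4}{t\,\varepsilon^2},\qquad \kappa=6\cdot10^{-6}.\tag{3}$$

This applies to every method that moves its center along the segment $[x,y]$, uses an upper estimate no worse than linear interpolation, retains the aggregate and the newest cut, and keeps its proximal parameter at most $t$. For fixed $t=O(D/L)$ we give matching algorithms. As a consequence, we obtain the best order for both kinds of decision under any limit on the rise per iteration. For fixed $L,D,t$ and $\varepsilon\to0$, some cases are:

| rise allowed per iteration | best NS/SS rule | best continuous rule |
|---|---|---|
| $0$ | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-3})$ |
| $\varepsilon^3$ | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-5/2})$ |
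| $\varepsilon^2$ | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-2})$ |
| $\varepsilon$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |

The upper bounds need only two cuts and linear interpolation. The lower bounds allow the full bundle and exact function values.

Section 2 defines the class of methods, and Section 3 derives the properties of $\zeta$ that we need. Section 4 presents two step rules and their efficiency estimates. Section 5 proves (3), compares the two kinds of decision (§5.1), and treats methods that are monotone in $f$ itself (§5.2). Section 6 concludes.

## 2 Motivation

To compare all step rules at once, we leave as much as possible unspecified.

> **0.** Call the oracle at $x_0$. Let $\hat f_0$ be the resulting cut, $\bar f_0=f(x_0)$ and $k=0$.
>
> **1.** Solve (2) with $\hat f_k$ and $x_k$, obtaining $y_k$ and $\phi_k$. Set $z_k=(x_k-y_k)/t$ and $a_k(u)=\hat f_k(y_k)+\langle z_k,u-y_k\rangle$.
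>
> **2.** Call the oracle at $y_k$, obtaining $c_k(u)=f(y_k)+\langle g_k,u-y_k\rangle$.
>
> **3.** Choose $\lambda_k\in[0,1]$ and set $x_{k+1}=x_k+\lambda_k(y_k-x_k)$. Choose $\bar f_{k+1}$ with
> $$f(x_{k+1})\le\bar f_{k+1}\le(1-\lambda_k)\bar f_k+\lambda_kf(y_k).\tag{4}$$
>
> **4.** Choose a model $\hat f_{k+1}\ge\max\{a_k,c_k\}$ that is the maximum of finitely many convex combinations of the cuts received so far. Increase $k$ and go to 1.

Condition (4) admits every upper model between the exact one and the linear one. Step 4 admits everything from two cuts to the full bundle. The "poorman's" method of [1] with fixed $t$ generates the iterates of the two-cut model, so it is included.

When possible we drop the index $k$ and write "$+$" for $k+1$. Since $z\in\partial\hat f(y)$, the *aggregate cut* $a$ is a convex combination of cuts. Hence $a\le f$, $\|z\|\le L$, and

$$\phi=a(x)-\tfrac t2\|z\|^2=a(y)+\tfrac t2\|z\|^2.\tag{5}$$

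The *gap* and the *merit function* of [1] are

$$\delta=\bar f-\phi\ \ge\ \tfrac t2\|z\|^2,\qquad \zeta=\bar f+\delta=\phi+2\delta\ \ge\ f(x).\tag{6}$$

**Definition 1** *An* instance *is a problem (1), in any dimension, together with a starting point and a choice of subgradient at each point. A run* solves it within $N$ iterations *if the convex hull of $x_0,y_0,\dots,y_{N-1}$ contains a point of value at most $f^*+\varepsilon$. Its* rise *over these iterations is $V=\sum_{k<N}\max\{\zeta_{k+1}-\zeta_k,0\}$. A method* has tolerances $\eta_k\ge0$ *if always $\zeta_{k+1}\le\zeta_k+\eta_k$. It is* dichotomic *if always $\lambda_k\in\{0,1\}$.*

This convex hull contains the centers $x_0,\dots,x_N$. The principle of [1] is the case $\eta_k=0$, and additive tolerances are a familiar relaxation in line searches [7]. Throughout the paper we assume

$$0<\varepsilon\le\min\{\,tL^2,\ LD/3,\ D^2/(80t)\,\}.\tag{7}$$

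With the linear upper model, $\zeta_+$ is concave in $\lambda$, which is why minimizing it gives an endpoint. However, the center also has to travel, and its speed is proportional to $\lambda$. We shall therefore look for a *long* step that respects the tolerance. Such a step can be fractional even though $\zeta_+$ is concave.

## 3 The merit function

The first lemma shows that a short step can raise $\zeta$ only to second order, however large $f(y)$ is.

**Lemma 2** *Let $e=f(y)-a(y)$ and $q=g-z$. For every $\theta\in[0,1]$,*

$$\zeta_+\le\zeta-2\lambda\delta+(2\lambda-\theta)e+\lambda\theta t\langle q,z\rangle+\tfrac12\theta^2t\|q\|^2.\tag{8}$$

*In particular, if $\lambda\le1/2$, then*

$$\zeta_+\le\zeta-2\lambda\delta+\rho\lambda^2,\qquad\text{where }\rho=2t\langle g,g-z\rangle\le4tL^2.\tag{9}$$

**Proof.** The new model dominates $(1-\theta)a+\theta c$, which has slope $z+\theta q$ and value $a(y)+\theta e$ at $y$. Since $x_+=y+(1-\lambda)tz$, we get from (5)

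$$\begin{aligned}\phi_+&\ge a(y)+\theta e+(1-\lambda)t\langle z+\theta q,z\rangle-\tfrac t2\|z+\theta q\|^2\\&=\phi-\lambda t\|z\|^2+\theta e-\lambda\theta t\langle q,z\rangle-\tfrac12\theta^2t\|q\|^2.\end{aligned}\tag{10}$$

By (4) and (5), $\bar f_+\le\bar f+\lambda(e-\delta-\frac t2\|z\|^2)$. Substituting both estimates in $\zeta_+=2\bar f_+-\phi_+$ gives (8). Taking $\theta=2\lambda$ gives (9). ■

Inequalities shaped like (9) are known for stochastic methods. See [4, 12], where short steps are combined with averaged gradients, and [2] for the Moreau envelope. Here the averaging weight occurs only in the proof, and the master problem is unchanged.

The second lemma turns an approximate decrease of $\zeta$ into progress. Put

$$P=2(\zeta-f^*)+\tfrac1{2t}\|x-x^*\|^2,\qquad\bar D=D+tL.$$

A related potential appears in [6]. Note that $0\le P_0\le2LD+tL^2+D^2/(2t)\le\bar D^2/t$.

**Lemma 3** *At every iteration,*

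$$(\zeta-f^*)^2\le12\,\delta P.\tag{11}$$

*Moreover,*

$$\zeta_+\le\zeta-\lambda\delta+\eta\quad\Longrightarrow\quad P_+\le P-\lambda(\zeta-f^*)+2\eta.\tag{12}$$

**Proof.** From $a(x^*)\le f^*$ and (5),

$$\langle z,x-x^*\rangle\ge\phi-f^*+\tfrac t2\|z\|^2.$$

Since $\|z\|^2\le2\delta/t$ and $\|x-x^*\|^2\le2tP$, this gives $\phi-f^*\le2\sqrt{\delta P}$. Also $2\delta\le P$, so $2\delta\le\sqrt{2\delta P}$. Adding these bounds proves (11), as $(2+\sqrt2)^2<12$.

Next, expand $\|x-\lambda tz-x^*\|^2$ and use the displayed inequality with $\lambda^2\le\lambda$. This gives

$$\tfrac1{2t}\|x_+-x^*\|^2\le\tfrac1{2t}\|x-x^*\|^2-\lambda(\phi-f^*).$$

Add twice the hypothesis of (12), and recall that $\phi+2\delta=\zeta$. ■

## 4 The algorithm

Given tolerances $\eta_k$, we complete Step 3 in one of two ways.

> **Continuous rule.** Take the largest $\lambda_k\in[0,1/2]$ such that $\rho_k\lambda_k^2\le\lambda_k\delta_k+\eta_k$.
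>
> **Dichotomic rule.** Take $\lambda_k=1$ if $2e_k\le\delta_k+\eta_k$, and $\lambda_k=0$ otherwise.

These rules have the following properties.

- Both ensure $\zeta_+\le\zeta-\lambda\delta+\eta$, so both have tolerances $\eta_k$. For the first this follows from (9), and for the second from (8) with $\theta=0$.
- The continuous rule only requires solving a scalar quadratic inequality. It makes no descent test and does not use $L$ or $D$. Since $\rho_k\le4tL^2$, it gives

$$\lambda_k\ge\min\Big\{\frac12,\ \frac{\max\{\delta_k,\,2L\sqrt{t\eta_k}\}}{4tL^2}\Big\}.\tag{13}$$

- The dichotomic rule combines a relative test of the classical type with the absolute test of [9]. Its analysis follows the pattern of [3, 5, 9], and we include it to show that our lower bound is attained.

### 4.1 Efficiency estimates

Let $\underline\delta=t\varepsilon^2/(12\bar D^2)$. From $\bar D\ge tL$ and (7) we have $\underline\delta\le\varepsilon/12$. By (11), $\delta_k\ge\underline\delta$ whenever $\zeta_k-f^*>\varepsilon$ and $P_k\le\bar D^2/t$.

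**Theorem 4** *Assume (7), let $\eta_k\equiv\eta$, and let $N$ be the first index with $\zeta_N-f^*\le\varepsilon$.*

*i) With the continuous rule and $\eta\le\varepsilon^2/(64tL^2)$,*
$$N\le\frac{8L^2\bar D^2}{\varepsilon\,\max\{\underline\delta,\,2L\sqrt{t\eta}\}}.$$

*ii) With the dichotomic rule and $\eta\le\varepsilon/4$,*
$$N\le\frac{99L^2\bar D^2}{\varepsilon\,(\underline\delta+\eta)}.$$

**Proof.** i) Let $\underline\lambda=\max\{\underline\delta,2L\sqrt{t\eta}\}/(4tL^2)$. Since $8L\sqrt{t\eta}\le\varepsilon\le tL^2$, we have $\underline\lambda\le1/2$ and $2\eta\le\underline\lambda\varepsilon/2$. Suppose that $k<N$ and $P_k\le\bar D^2/t$. Then $\lambda_k\ge\underline\lambda$ by (13), and (12) gives $P_{k+1}\le P_k-\underline\lambda\varepsilon/2$. By induction this holds for all $k<N$, and the bound follows from $P\ge0$.

ii) A NS does not increase $P$. By (12), a SS made before index $N$ decreases $P$ by at least $\varepsilon/2$. So there are at most $2\bar D^2/(t\varepsilon)$ such steps, and $\delta_k\ge\underline\delta$ for $k<N$.

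At the start and after each SS the model contains a cut taken at the center, so $\delta\le tL^2/2$. A NS does not increase $\delta$. Hence $d=\delta+\eta\le tL^2$ throughout.

At a NS we have $e>d/2$. Then (10), with $\lambda=0$, $\theta=d/(8tL^2)$ and $\|q\|\le2L$, gives $d_+\le d-d^2/(32tL^2)$. Thus $1/d$ grows by at least $1/(32tL^2)$, and a sequence of consecutive NS before index $N$ has length at most $1+32tL^2/(\underline\delta+\eta)$. Therefore

$$N\le\Big(1+\frac{2\bar D^2}{t\varepsilon}\Big)\Big(2+\frac{32tL^2}{\underline\delta+\eta}\Big)\le\frac{3\bar D^2}{t\varepsilon}\cdot\frac{33tL^2}{\underline\delta+\eta},$$

where we used $t\varepsilon\le\bar D^2$ and $\underline\delta+\eta\le tL^2/3$. ■

## 5 The lower bound

Until §5.1 we also allow the proximal parameter to vary, with arbitrary values $t_k\in(0,t]$.

We start from the classical maximum of coordinates [11] and add a gentle slope along one more axis. While the center travels down the slope it also drifts sideways, and this makes the gap grow. A method could accept a large gap once and then travel quickly. The oracle prevents this by being helpful: at regular distances it returns a cut of very small norm, which collapses the gap. The merit function must then rise again before the next such cut.

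Set

$$\sigma=\frac{2\varepsilon}D,\qquad G=\frac{2L}3,\qquad J=\Big\lfloor\frac{D^2}{80t\varepsilon}\Big\rfloor,\qquad A=\frac{tJ^2L^2}6.$$

By (7) we have $\sigma\le2L/3$ and $J\ge D^2/(160t\varepsilon)$. Consequently

$$20Jt\sigma^2\le\varepsilon,\qquad A\ge\kappa\,\frac{L^2D^4}{t\varepsilon^2}.\tag{14}$$

Fix integers $N_2\ge N_1\ge J$. The variables are $(\xi,p)$, with $\xi\in\mathbb R$ and $p=(p^i)_{0\le i<2J+N_2}$. Define

$$f(\xi,p)=\max\Big\{-2\varepsilon,\ \max_i\,(-\sigma\xi-\gamma_ip^i)\Big\},\qquad
\gamma_i=\begin{cases}G\sqrt{J/N_1}&0\le i<J,\\ G\sqrt{J/N_2}&J\le i<2J,\\ G&i\ge2J.\end{cases}\tag{15}$$

We call $-\sigma\xi-\gamma_ip^i$ *piece* $i$. It is a *gate* if $i<2J$ and *steep* otherwise. The function is $L$-Lipschitz, the starting point is the origin, and $f^*=-2\varepsilon$ is attained at $(D,0)$.

At $(\xi,p)$ the oracle returns gate $j=\lfloor\xi/(10t\sigma)\rfloor$ if that gate exists and is active. Otherwise it returns the active steep piece of least index. If there is none, it returns any fixed subgradient.

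Take any run on this instance. For $j\ge1$ let $k_j$ be the first iteration whose trial point $y_k$ has $\xi\ge10jt\sigma$, with $k_j=\infty$ if there is none. Put $k_0=-1$ and $s_k=\sum_{l<k}\lambda_lt_l$.

We claim that, for $k\le\min\{k_{2J},N_2-1\}$, the oracle returns at $y_k$ either the gate selected above or a steep piece. At $x_0$ it returns gate $0$. Suppose that the claim holds before iteration $k$. Then $z_k=-(\sigma,w_k)$, where $w_k$ is a convex combination of the vectors $\gamma_i\mathbf e_i$ of the pieces received, $\mathbf e_i$ being the unit vectors. Thus

$$x_k=(\sigma s_k,p_k),\qquad y_k=(\sigma(s_k+t_k),\,p_k+t_kw_k),\qquad p_{k+1}=p_k+\lambda_kt_kw_k.$$

All points of the convex hull of $x_0,y_0,\dots,y_k$ have $p\ge0$ and $\sigma\xi<21Jt\sigma^2<2\varepsilon$. At most $k<N_2$ steep pieces have been received, so some steep coordinate vanishes on this hull. Hence $f=-\sigma\xi$ there and a steep piece is active, which proves the claim.

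For the same $k$, conditions (4)–(6) now give

$$\bar f_k=-\sigma^2s_k,\qquad\delta_k=\tfrac12t_k\sigma^2+Z_k,\qquad Z_k:=\langle w_k,p_k\rangle+\tfrac12t_k\|w_k\|^2.\tag{16}$$

Since $\lambda_k\le1$, we also have

$$\tfrac12\|p_{k+1}\|^2-\tfrac12\|p_k\|^2\le\lambda_kt_kZ_k.\tag{17}$$

Finally, a run that solves the instance within $N\le N_2$ iterations has $k_{2J}<N$. Otherwise (14) would give $f>-\varepsilon$ on the whole hull.

Call $B_j=\{k_j+1,\dots,k_{j+1}\}$ *block* $j$. For $r\in\{1,2\}$, *half* $r$ consists of the blocks with $(r-1)J\le j<rJ$.

**Lemma 5** *Let $r\in\{1,2\}$ and suppose that $k_{rJ}<N_r$. Then every block of half $r$ satisfies $\sum_{k\in B_j}\lambda_kt_k\le12t$. Moreover, the numbers $U_j=\max_{k\in B_j}(Z_k-Z_{k_j+1})$ of these blocks satisfy*

$$\sum_jU_j\ge A/N_r.$$

**Proof.** Let $1\le j\le rJ$. The center $x_{k_j}$ is a convex combination of $x_0$ and earlier trial points, so $s_{k_j}<10jt$. It follows that

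$$10jt\le s_{k_j}+t_{k_j}<(10j+1)t,\qquad|s_{k_j+1}-10jt|\le t.$$

The last inequality also holds for $j=0$. Thus the blocks are nonempty and the first assertion holds.

Now let $j$ belong to half $r$, and put $\gamma=\gamma_j=G\sqrt{J/N_r}$. If $j\ge1$, gate $j$ has not been received before iteration $k_j$. Its coordinate therefore vanishes at $y_{k_j}$ and at $x_{k_j+1}$. So the gate is active at $y_{k_j}$, the oracle returns it, and $\hat f_{k_j+1}$ dominates it. For $j=0$ the model $\hat f_0$ is the gate itself. In both cases

$$\phi_{k_j+1}\ge\bar f_{k_j+1}-\tfrac12t_{k_j+1}(\sigma^2+\gamma^2),\qquad\text{so that}\qquad Z_{k_j+1}\le\tfrac12t\gamma^2.$$

Let $k'=k_{(r-1)J}+1$ and $k''=k_{rJ}+1$. Both $p_{k'}$ and $p_{k''}-p_{k'}$ are nonnegative vectors, so summing (17) gives

$$\tfrac12\|p_{k''}-p_{k'}\|^2\le\tfrac12\|p_{k''}\|^2-\tfrac12\|p_{k'}\|^2\le6Jt^2\gamma^2+12t\sum_jU_j.\tag{18}$$

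On the other hand, $p_{k''}-p_{k'}=(s_{k''}-s_{k'})\,\bar w$, where $s_{k''}-s_{k'}\ge(10J-2)t\ge8Jt$ and $\bar w$ is a convex combination of vectors $\gamma_i\mathbf e_i$. This combination involves at most $N_r$ steep pieces. It involves only gates with $i<rJ$, all of which have $\gamma_i\ge\gamma$. Over these indices,

$$\sum_i\gamma_i^{-2}\le\frac{N_r}{G^2}+\frac{2J}{\gamma^2}=\frac{3J}{\gamma^2}.$$

Since $\sum_i\bar w^i/\gamma_i=1$, the Cauchy–Schwarz inequality gives $\|\bar w\|^2\ge\gamma^2/(3J)$. The left side of (18) is therefore at least $\frac{32}3Jt^2\gamma^2$. Hence

$$\sum_jU_j\ge\frac7{18}Jt\gamma^2=\frac{14}{81}\cdot\frac{tJ^2L^2}{N_r}\ge\frac A{N_r}.\qquad■$$

It costs nothing to treat all the merit functions $\zeta^\omega=\bar f+\omega\delta$ with $\omega\in(0,1]$. We write $V^\omega$ for their rise, so that $\zeta^1=\zeta$ and $V^1=V$. By (16), for $k\in B_j$,

$$\zeta^\omega_k-\zeta^\omega_{k_j+1}\ge\omega(Z_k-Z_{k_j+1})-13t\sigma^2.$$

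Sum over the $J$ blocks and use (14). We obtain

$$k_{rJ}<N_r\quad\Longrightarrow\quad\big(\text{rise of }\zeta^\omega\text{ within half }r\big)+\varepsilon\ \ge\ \omega A/N_r.\tag{19}$$

**Theorem 6** *Assume (7). For every $N\ge1$ there is an instance such that every run with $t_k\le t$ that solves it within $N$ iterations satisfies*

$$N\,(V^\omega+\varepsilon)\ge\kappa\,\omega\,\frac{L^2D^4}{t\varepsilon^2}\qquad\text{for all }\omega\in(0,1].$$

**Proof.** Take $N_1=N_2=\max\{N,J\}$. Such a run has $k_{2J}<N$. Since $s_k+t_k\le(k+1)t$, this forces $N\ge20J$, so $N_1=N$. Apply (19) with $r=1$, and then (14). ■

Three remarks clarify the scope of the theorem.

- The instance does not depend on the method. The step rule may be randomized, and it may even know $f$.
- The bound is tight when $t=O(D/L)$. Let $\bar N$ be the bound in Theorem 4.i). The continuous rule has $V\le\bar N\eta$, and hence $\bar N(V+\varepsilon)\le112L^2\bar D^4/(t\varepsilon^2)$. As $\eta$ varies, $\bar N$ takes every value between $32L^2\bar D^2/\varepsilon^2$ and $96L^2\bar D^4/(t\varepsilon^3)$.
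- A method with the optimal complexity $O(L^2D^2/\varepsilon^2)$ must have $V+\varepsilon=\Omega(D^2/t)$. Its rise does not vanish with $\varepsilon$, although the initial error on (15) is only $2\varepsilon$.

**Corollary 7** *Assume (7), and let a method of §2 solve every instance within $N$ iterations.*

*i) If $t_k\le t$ and $\zeta$ never increases, then $N\ge\kappa L^2D^4/(t\varepsilon^3)$.*

*ii) Suppose that $t_k\equiv t$, that the method is dichotomic, and that every SS passes the classical test $f(y)\le f(x)-mv$, where $v=f(x)-\hat f(y)$ and $m\in(0,1)$. Then $N\ge\kappa mL^2D^4/(t\varepsilon^3)$.*

*iii) If $t_k\equiv t$, then the gap $\delta$ increases at some iteration on some instance.*

**Proof.** Part i) is Theorem 6 with $V=0$.

For ii), a NS does not increase $\zeta^m$. At a SS, (10) with $\theta=0$ gives $\phi_+\ge\phi-t\|z\|^2\ge\phi-v$. So $\zeta^m=(1+m)\bar f-m\phi$ changes by at most $-(1+m)mv+mv\le0$. Hence $V^m=0$.

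For iii), take the instance of Theorem 6. By (16), a nonincreasing $\delta$ would make every $U_j$ vanish, contradicting Lemma 5. ■

By part i), no upper model satisfying (4), no bundle size and no management of the proximal parameter below a fixed cap can remove the cubic order from a monotone method. Part ii) shows that the estimate of [3, 5, 9] is tight in $L,D,t,\varepsilon$, even with the full bundle; note that in (15) every point with $f\le f(x_0)$ is within distance $D$ of a minimizer.

Part iii) concerns the first attempt in [1, §2], which was to decrease the stopping quantity alone. That attempt was abandoned because of an example in which all steps tie. For the quantity $\delta$ and fixed $t$, no tie-breaking can help: a rule that keeps $\delta$ monotone has no dimension-free complexity bound at all.

### 5.1 Continuous versus dichotomic steps

From now on $t_k\equiv t$. Let $N_{[0,1]}$ be the least $N$ such that some method with constant tolerance $\eta$ solves every instance within $N$ iterations. Let $N_{\{0,1\}}$ be the same quantity for dichotomic methods.

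**Theorem 8** *Assume (7). For every $\eta\ge0$,*

$$N_{[0,1]}=\Theta\Big(\frac{L^2D^2}{\varepsilon^2}+\frac{L^2D^2}{\varepsilon\,(t\varepsilon^2/D^2+L\sqrt{t\eta})}\Big),$$

$$N_{\{0,1\}}=\Theta\Big(\frac{L^2D^2}{\varepsilon^2}+\frac{L^2D^2}{\varepsilon\,(t\varepsilon^2/D^2+\eta)}\Big).$$

*The constants in the lower bounds are absolute. Those in the upper bounds depend only on an upper bound for $tL/D$.*

**Proof.** For the upper bounds, apply Theorem 4 with tolerance $\min\{\eta,\varepsilon^2/(64tL^2)\}$ and $\min\{\eta,\varepsilon/4\}$, respectively.

The first term of each lower bound is classical [11]. Take $n=\lfloor L^2D^2/(4\varepsilon^2)\rfloor$, $x_0=0$ and $f(x)=\max\{-2\varepsilon,-Lx^1,\dots,-Lx^n\}$, with an oracle that returns an active piece. For $N<n$ the hull in Definition 1 lies in a coordinate hyperplane, where $f\ge0=f^*+2\varepsilon$.

For the second terms we use the instance of Theorem 6. Any method with tolerance $\eta$ has $V\le N\eta$, so $N(N\eta+\varepsilon)\ge A$ by (19). Hence

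$$N\ge\min\big\{\sqrt{A/(2\eta)},\ A/(2\varepsilon)\big\},$$

and (14) gives the bound on $N_{[0,1]}$.

In a dichotomic method only a SS can raise $\zeta$, and by Lemma 5 each block contains at most 12 of them. Now (19) gives

$$\frac AN\le12J\eta+\varepsilon\le\frac{D^2}{t\varepsilon}\Big(\eta+\frac{t\varepsilon^2}{D^2}\Big),$$

and (14) gives the bound on $N_{\{0,1\}}$. ■

The proof explains the square root. Both kinds of method must incur the total rise (3). A dichotomic method has only $O(D^2/(t\varepsilon))$ iterations at which to do so, whereas a continuous method can use all $N$.

The tolerance in Theorem 8 has to be matched to $\varepsilon$. The separation persists with one summable sequence of tolerances for all accuracies.

**Theorem 9** *Fix $L,D,t$, and let $\eta_k\ge0$ be nonincreasing with $E=\sum_k\eta_k<\infty$.*

*i) Every dichotomic method with these tolerances needs $\Omega(\varepsilon^{-3})$ iterations in the worst case as $\varepsilon\to0$.*

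*ii) If $\eta_k=\beta/((k+2)\ln^2(k+2))$ for some $\beta>0$, the continuous rule needs $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ iterations, and its centers converge to a minimizer.*

**Proof.** i) Let the method solve every instance within $N$ iterations. In (15) take

$$N_1=\big\lfloor A/(2E+2\varepsilon)\big\rfloor,\qquad N_2=\max\{N,N_1\}.$$

We have $J=\Theta(\varepsilon^{-1})$, $A=\Theta(\varepsilon^{-2})$ and $N_1=\Omega(\varepsilon^{-2})$, so $N_1\ge J$ for small $\varepsilon$.

The total rise is at most $E$, so (19) with $r=1$ excludes $k_J<N_1$. Hence $N>k_{2J}>k_J\ge N_1$, and $N_2=N$. The second half contains at most $12J$ serious steps, and each has $\eta_k\le E/N_1$. By (19) with $r=2$,

$$A/N\le\varepsilon+12JE/N_1=O(\varepsilon).$$

ii) Summing (12) gives $\sum_k\lambda_k(\zeta_k-f^*)\le\bar D^2/t+2E$. By (13), $\sum_{k<N}\lambda_k=\Omega(\sqrt N/\ln N)$. Therefore $\min_{k<N}\zeta_k-f^*=O(\ln N/\sqrt N)$, which gives the stated complexity.

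The sequences $\zeta_k$ and $P_k$ are bounded below and have summable increases, so they converge. In particular $\zeta_k\to f^*$, and $\|x_k-x^*\|$ converges for every minimizer $x^*$. The centers are thus bounded and their cluster points are minimizers. Taking one of these as $x^*$ completes the proof. ■

Part i) uses the assumption that the tolerances are nonincreasing. It does not cover a method that may spend a finite total allowance at iterations of its own choice.

### 5.2 Descent methods

Theorem 6 weakens as $\omega\to0$, that is, as the merit function approaches the function value. With the full bundle, a different instance shows that monotonicity of $f$ also forces the cubic order. This holds even with exact line searches and no requirement of sufficient decrease.

**Proposition 10** *Assume (7). Consider a method that keeps all its cuts and always has $f(x_{k+1})\le f(x_k)$. Suppose that it chooses $\lambda_k$ deterministically from the oracle answers and the values of $f$ on the segments $[x_l,y_l]$, $l\le k$. If it solves every instance within $N$ iterations, then $N\ge L^2D^4/(720\,t\varepsilon^3)$.*

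**Proof.** Let $\sigma$ and $G$ be as above, let $x_0=0$, and define

$$f(\xi,p)=\max\Big\{-2\varepsilon,\ -\sigma\xi+\max_{0\le i\le N+1}h_i(p)\Big\},\qquad h_i(p)=G(b_ip^{i-1}-p^i).$$

Here $b_0=0$, and the other $b_i\in\{0,\frac12\}$ will be chosen during the run. This function is $L$-Lipschitz and is minimized at $(D,0)$. The oracle returns piece $0$ at $x_0$ and piece $k+1$ at $y_k$. We follow the iterations $k<N$ up to the first one with $s_k+t\ge D^2/(4\varepsilon)$. During these iterations the constant $-2\varepsilon$ is inactive.

Assume inductively that $p_k$ is supported on the coordinates $i<k$ and that $h_i(p_k)\le0$ for $i\le k$. Write $z_k=-(\sigma,w_k)$. Then $w_k$ is supported on $i\le k$, its coordinates sum to at least $G/2$, and $\langle w_k,p_k\rangle\ge0$.

Put $u=p_k+tw_k$ and $H_k=\langle w_k,u\rangle$, so that $H_k\ge Z_k>0$. The model equals the aggregate cut at $y_k$, so $h_i(u)\le-H_k$ for all $i\le k$. Induction on $i$ gives $Gu^i\ge H_k$ for $i\le k$. In particular, $y_k$ differs from all points queried earlier.

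Choose $b_{k+1}=\frac12$ if $H_k>2t\sigma^2$, and $b_{k+1}=0$ otherwise. At $x_k+\lambda(y_k-x_k)$ we have $h_i\le0$ for $i\le k$, and $h_i=0$ for $i>k+1$ whatever the later choices. We also have $h_{k+1}=\lambda b_{k+1}Gu^k\ge0$. So piece $k+1$ is active on the whole segment, where

$$f(x_k+\lambda(y_k-x_k))=f(x_k)+\lambda\,(b_{k+1}Gu^k-t\sigma^2).$$

If $b_{k+1}=\frac12$, this forces $\lambda_k=0$. Hence the inductive assumption is preserved, and the center moves only when $Z_k\le2t\sigma^2$.

The function $h_{N+1}$ vanishes at all these points, so $f\ge-\sigma\xi$ on their hull. To solve the instance, the run must therefore reach some $k<N$ with $s_k+t\ge D^2/(4\varepsilon)$. By (7) this gives $s_k\ge D^2/(5\varepsilon)$. The vector $p_k$ has at most $N$ nonzero coordinates, and they sum to at least $Gs_k/2$. With (17) we obtain

$$\frac{G^2s_k^2}{8N}\le\frac12\|p_k\|^2\le2t\sigma^2s_k.$$

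Hence $N\ge G^2s_k/(16t\sigma^2)\ge L^2D^4/(720\,t\varepsilon^3)$. ■

## 6 Conclusions and Future Research

For a fixed proximal parameter we have determined, up to constant factors, the worst-case effect of both ideas in [1]. A monotone merit function forces order $\varepsilon^{-3}$, whatever the step rule. Every faster method must let the merit function rise by the amount in (3). A continuous step decision spreads this rise over all iterations, so that a tolerance of order $\varepsilon^2$ gives the optimal complexity, where null and serious steps need order $\varepsilon$. This gain requires no nonlinear upper model.

Our lower bounds use a dimension that grows with the number of iterations, and they rely on the newest cut entering the model. We do not know whether a monotone method can be faster if it may discard that cut, or if it may choose its center anywhere in the convex hull of the iterates, a possibility mentioned in [1, §2]. It is also open whether Proposition 10 extends to compressed bundles and to a trade-off like (3) for the rise of $f$. We have made no numerical experiments, so the practical value of the continuous rule remains to be assessed.
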